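# Tuning an α-fair scheduler to a utility target is NP-hard

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kavitha, Hemachandra and Das showed that for two agents, whose utilities are scaled independent copies of one random variable, each accumulated utility is monotone in the fairness factor α. They asked how far such answers extend. We give lower bounds in the same model. With $M$ agents and a piecewise constant density with $O(M)$ pieces, the utility of one agent can cross a fixed value $2^{\Omega(M)}$ times as α increases. It is NP-hard to decide whether any α gives one designated agent a prescribed utility. The utility differences involved are exponentially small, and we prove that on $\alpha\ge1$ this is unavoidable. Time shares behave worse. For independent utilities that need not be scaled copies of one another, it is NP-hard to distinguish whether some α gives an agent more than 99% of the slots, or every α gives it at most 1%. The proofs embed a parametric minimum cost flow problem in a single-resource scheduler.**

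***Index Terms*—Fairness, Opportunistic scheduling, Priority schedulers, Parametric flows, NP-hardness**

## I. Introduction

A central unit allocates one resource, slot after slot, among agents with random utilities. Serving the best agent in every slot starves the weak ones. The usual remedy is an α-fair scheduler ([2], [3]), in which a single factor $\alpha\ge0$ controls the emphasis on fairness. An operator who wants to help a particular agent must then choose α.

Kavitha, Hemachandra and Das [1] ask what a starved agent gains from this choice. They consider utilities $u_m=a_mX_m$ with IID $X_m$, which we call the *scaled IID model*. For two agents, [1, Theorem 1(ii)] says that the accumulated utility $\bar u_{m;\alpha}$ rises with α for the weaker agent and falls for the stronger one. A suitable α can therefore be found by bisection. The authors suggest that this result may extend somewhat within the same model, and leave the general case open. They then propose Θ-fairness, in which the desired utilities are imposed as constraints (see also [4]).

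We show that the obstacle they met is a computational one, and that it is already present in the scaled IID model.

### Main answers

Let $\tau_{m;\alpha}$ be the *time share* of agent $m$, i.e., the probability that the α-fair scheduler serves it. The first result is the following (proof in Appendix A).

**Theorem 1.** *Let $n\ge1$ and $M=8n+19$.*

*i) There is a scaled IID system with $M$ agents, of description size polynomial in $n$, whose density is piecewise constant with $O(n)$ pieces, and which has the following property. Let $*$ be the agent with the fourth smallest multiplier. There are $\theta>0$ and factors $2<\alpha_0<\dots<\alpha_{2^n-1}<3$ such that*
$$\bar u_{*;\alpha_k}>\theta\ \text{ for odd }k,\qquad \bar u_{*;\alpha_k}<\theta\ \text{ for even }k.$$
*The time share of $*$ at each odd $k$ exceeds that at each even $k$ by at least $1/600$.*

*ii) If the $X_m$ are independent but may have different densities, one can instead arrange that $\tau_{*;\alpha_k}>0.99$ for odd $k$ and $\tau_{*;\alpha_k}<0.01$ for even $k$.* ◇

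The same construction makes the scheduler run through all candidate solutions of a Subset Sum instance as α increases. This gives the NP-hardness results of Theorem 2.

The idea is as follows. When two priority scores nearly tie, a small change of priorities moves utility from one agent to the other. Such a tie behaves like an arc of a flow network, with logarithmic priorities as node potentials. Raising α pushes flow from rich agents to poor agents. We design one density whose near ties form a prescribed network, and we choose a network that counts in binary.

Counting networks are due to Zadeh [5]. We use the counter of Disser and Skutella [6], who also introduced the idea of perturbing two counters to enumerate the solutions of a partition problem. What is new here is the realization of such networks by one IID law, the reading of the count from a single agent's utility, and the control of all $\alpha\in[0,\infty)$.

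Section II describes the model. Section III contains the hardness results and the construction. Section IV gives a three-agent example, and Section V discusses related work. The proofs are in the Appendices.

## II. System and background

There are $M$ agents with utilities $u_m=a_mX_m$, where $a_m>0$. The $X_m$ are independent, with piecewise constant densities supported in a compact subset of $(0,\infty)$. In particular, assumptions A.1 and A.4 of [1] hold. In computational statements, the multipliers, breakpoints and heights are rationals written in binary.

A scheduler serves agent $m$ with probability $\beta_m(\mathbf u)$, giving it $\bar u_m=E[u_m\beta_m(\mathbf u)]$. The α-fair scheduler maximizes $\sum_m\bar u_m^{1-\alpha}/(1-\alpha)$, or $\sum_m\ln\bar u_m$ when $\alpha=1$.

For a positive vector $c$, consider the priority scheduler that serves the agent with the largest *score* $c_mX_m$. It gives agent $m$ the utility $a_mg_m(c)$, where
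$$g_m(c):=E\big[X_m\mathbb 1_{\{c_mX_m>c_jX_j\ \forall j\ne m\}}\big].$$
Ties have probability zero. By concavity and the first order condition, the α-fair scheduler is almost surely unique. It is the priority scheduler of the unique positive solution $c=c(\alpha)$ of
$$c_m=a_m\bar u_{m;\alpha}^{-\alpha}=a_m^{1-\alpha}g_m(c)^{-\alpha}\quad\text{for all }m.\tag{1}$$
This is the fixed point equation used in [1].

**Lemma 1.** *In the scaled IID model, $c_i\ge c_j$ implies $g_i(c)\ge g_j(c)$. Moreover $c_i(\alpha)/c_j(\alpha)\le(a_{\max}/a_{\min})^{|1-\alpha|}$ for all $i,j$.* ◇

## III. Hardness via counting networks

**Theorem 2.** *i) Given a scaled IID system, an agent $*$ and a rational $\theta$, it is NP-hard to decide whether $\bar u_{*;\alpha}\ge\theta$ for some $\alpha\ge0$.*

*ii) Given a system with independent $X_m$ and an agent $*$, it is NP-hard to distinguish the case where $\tau_{*;\alpha}>0.99$ for some $\alpha\ge0$ from the case where $\tau_{*;\alpha}\le0.01$ for all $\alpha\ge0$.* ◇

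Part (i) uses an exponentially small utility gap. The next bound explains why.

**Theorem 3.** *Suppose all utilities lie in $[u_{\min},u_{\max}]$, and let $\Delta=\ln(u_{\max}/u_{\min})$. For $0<\alpha<\alpha'$ and every $m$,*
$$|\ln\bar u_{m;\alpha'}-\ln\bar u_{m;\alpha}|\le\Delta\,(1/\alpha-1/\alpha').\qquad◇$$

Thus on $\alpha\ge1$, the function $\ln\bar u_{m;\alpha}$ has at most $\Delta/\zeta$ swings of size $\zeta$. A grid of $\lceil\Delta/\zeta\rceil$ values of α finds the supremum of $\bar u_{m;\alpha}$ on this range within a factor $e^\zeta$. Here Δ is polynomial in the input size.

### A. A network that counts

A *network* has node weights $\pi_m>0$ and arcs $e=(i,j)$ with capacity $\kappa_e$ and cost $\gamma_e$. A flow $f$, with $0\le f_e\le\kappa_e$, is *compatible* with a potential $y$ if
$$y_i-y_j<\gamma_e\Rightarrow f_e=0,\qquad y_i-y_j>\gamma_e\Rightarrow f_e=\kappa_e.$$
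An arc is *tight* if $y_i-y_j=\gamma_e$. Write $\operatorname{div}f$ for outflow minus inflow. A potential $y$ is an *equilibrium* for a supply vector σ if some compatible flow satisfies
$$\pi_my_m+(\operatorname{div}f)_m=\sigma_m\quad\text{for all }m.\tag{2}$$
The equilibrium exists and is unique (Lemma 5 in Appendix B).

**Counters.** Let $w_0,\dots,w_{n-1}$ satisfy $w_i\ge B_i:=\sum_{j<i}w_j$, and let $U>0$. The counter $C(w)$ has nodes $p_i,q_i$ for $0\le i\le n$, and an arc $(p_0,q_0)$ of cost 0 and capacity $U$. For $1\le i\le n$ it has four further arcs, each of capacity $2^{i-1}U$:

- the *straight* arcs $(p_i,p_{i-1})$ and $(q_{i-1},q_i)$, of cost 0;
- the *cross* arcs $(p_i,q_{i-1})$ and $(p_{i-1},q_i)$, of cost $B_i$.

**Chains.** For a nonzero $\ell=(\ell_0,\dots,\ell_{n-1})\in\mathbb Z^n$, put
$$L=2\|\ell\|_1,\quad w_i=2^iL,\quad w_i'=w_i+\tfrac{4n+7}{2n+6}\,\ell_i,\quad U=2^{n+6}(4n+7)L.$$
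Both $w$ and $w'$ satisfy the condition above. The *chain* of ℓ is built as follows.

1. Take $C(w)$ and $C(w')$, and identify $q_n$ with $p'_n$. Call this node the *probe*. All these nodes have weight 1.
2. Add a *bypass* arc from the probe to $q'_n$, of cost 0 and capacity $U/2$.
3. Add four *sources* of weight $1/2$, each with an arc to $p_n$, and one *sink* of weight 2, with an arc from $q'_n$. These five arcs have cost 0 and capacity $2^{n+1}U$.

A chain has $4n+8$ nodes. At *time* $t\in\mathbb R$, let the supply be $\sigma_m=-t\pi_m\log_4\pi_m$. This is $t/4$ at each source, $-t$ at the sink, and zero elsewhere.

Let $Y_\ell(t)$ be the equilibrium potential of the probe. For $0\le k<2^n$, let $\xi(k)\in\{0,1\}^n$ list the binary digits of $k$, lowest first, and let $t_k=(k+\frac34)U$.

**Lemma 2.** *We have $Y_\ell(t_k)=\ell\cdot\xi(k)$. Further, for every $t<(2^n+\frac14)U$,*
$$Y_\ell(t)\le\ell\cdot\xi(k(t)),\quad\text{where }k(t):=\max\{0,\lfloor t/U-\tfrac14\rfloor\}.\qquad◇$$

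The inequality prevents false solutions at times between the $t_k$.

### B. From networks to schedulers

Fix a nonzero $\ell\in\mathbb Z^n$ and an integer $T\ge1$. Call $(\ell,T)$ *solvable* if $\ell\cdot\xi=T$ for some $\xi\in\{0,1\}^n$. Deciding this is the NP-hard Subset Sum problem [7]. We build a scaled IID *System A* and an independent *System B*.

**Agents.** Take the nodes of the chains of ℓ and $-\ell$, with probes $v$ and $v'$. Add the agent $*$ and two *guards* $+$ and $-$, so that $M=8n+19$. Let $R=4^r$ be the least power of 4 with $R\ge M$, so $r\ge3$. Set
$$\pi_*=1,\quad\pi_+=R,\quad\pi_-=1/R,\quad\bar t=2^nU,\quad\Gamma=r\bar t.$$
Give the agents labels $\nu_*=\nu_+=\nu_-=1$, $\nu_v=2$ and $\nu_{v'}=4$. The remaining labels are distinct powers of two in $[8,2^M]$. Number the arcs of both chains $e=1,2,\dots$.

**Scales.** We use a small parameter δ, and set $\varepsilon=\delta^5$ and $\eta=\delta^6$. From now on, $O(\cdot)$ hides a factor that is independent of δ and at most $2^{\mathrm{poly}(s)}$, where $s$ is the size of $(\ell,T)$. We take $\delta=2^{-q(s)}$ for a sufficiently large fixed polynomial $q$. Define *base priorities*
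$$c^0_m=\pi_m(1-\delta\nu_m)\ \ (m\ne\pm),\qquad c^0_\pm=\pi_\pm(1-\delta)/(1+\varepsilon\Gamma).$$

**Laws.** Each $X_m$ is a random *level* times an independent variable $V_m$ that is uniform on $[1,1+\eta]$. There are four kinds of levels.

- *Arc levels.* For $e=(i,j)$, let $\Lambda_e=\delta^3R^{3e}$ and
$$x_e=\Lambda_e(1+\varepsilon\gamma_e)(1+\eta)/c^0_i,\qquad x'_e=\Lambda_e/c^0_j.$$
Every agent is at $x_e$ with probability $\delta\kappa_e/(2R^{3e})$, and at $x'_e$ with probability δ.
- *Heavy levels.* In System A, every agent is at $H:=\delta^{-3}/(1+R)$ with probability $\delta^3$, and at $RH$ with probability $\delta^3$. In System B, every agent is at $\delta^{-3}$ with probability $\delta^3$.
- *Small levels.* These are
$$z_*=\frac{\delta^6}{c^0_*},\quad z_v=\frac{\delta^6}{c^0_v(1+\varepsilon(\frac12-T))},\quad z_{v'}=\frac{\delta^6}{c^0_{v'}(1+\varepsilon(\frac12+T))},$$
together with $z_+=z_*/R$ and $z_-=Rz_*$ in System B.
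- The *floor* $\delta^7$.

In System A, every agent is at each of $z_*,z_v,z_{v'}$ with probability $1/6$, and the remaining mass is on the floor. In System B, each $m\in\{*,v,v',+,-\}$ puts all its remaining mass on $z_m$, and the other agents put it on the floor.

In both systems $E[X_m]=1+O(\delta^4)$, and the non-heavy levels contribute $O(\delta^4)$ to this mean.

**Multipliers.** Let $g^0_m=g_m(c^0)$, which is $1+O(\delta^3)$, and set
$$a_m=1/\big(c^0_m(g^0_m)^2\big)=(1+O(\delta^3))/c^0_m.\tag{3}$$
By (1), $c(2)=c^0$. The construction takes polynomial time, because for rational $c$ each $g_m(c)$ is the integral of a piecewise polynomial with rational coefficients.

**Contests.** Write $c_m=c^0_me^{-\varepsilon y_m}$, and let $\mathcal N=\{c:\varepsilon|y_m|\le\delta^2\ \forall m\}$. The following comparisons of scores are called *contests*. Each has a holder, a challenger and a threshold.

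| Contest | Holder, level | Challenger, level | Threshold |
|---|---|---|---|
| arc $e=(i,j)$ | $i$, $x_e$ | $j$, $x'_e$ | $\gamma_e$ |
| probe | $*$, $z_*$ | $v$, $z_v$ | $\frac12-T$ |
| probe | $*$, $z_*$ | $v'$, $z_{v'}$ | $\frac12+T$ |
| guard, System A | $*$, $RH$ | $+$, $H$ | Γ |
| guard, System A | $*$, $H$ | $-$, $RH$ | Γ |
| guards, System B | $*$, $z_*$ | $\pm$, $z_\pm$ | Γ |

Probabilities of winning a contest are conditional on the two stated levels. For holder $i$, challenger $j$ and threshold γ, the definitions give:
$$\begin{aligned}&i\text{ surely wins if }y_i-y_j\le\gamma-O(\delta),\\&i\text{ surely loses if }y_i-y_j\ge\gamma+O(\delta).\end{aligned}\tag{4}$$
At $c^0$, the holder surely wins every arc contest and every guard contest. In each system, $*$ takes part in four contests.

**Lemma 3.** *Consider a comparison of two distinct agents at given levels. Unless it is a contest, or both agents are at their own small levels, it has the same sure outcome for all $c\in\mathcal N$.* ◇

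Call $\alpha\in[0,3]$ *regular* if $c(\alpha)\in\mathcal N$ and $|g_m(c(\alpha))-g^0_m|\le3R\delta^6$ for $m\in\{*,+,-\}$. Small levels contribute at most $2R\delta^6$ to any $g_m$. So in System B, regularity follows from $\alpha\le3$ and $c(\alpha)\in\mathcal N$. Put $\alpha_k=2+\varepsilon t_k/\ln4$.

**Lemma 4.** *The following hold in both systems.*

*i) Each $\alpha_k$ is regular, and $*$ surely wins both guard contests there. If $\ell\cdot\xi(k)=T$, it surely wins both probe contests. Otherwise it surely loses one of them.*

*ii) If, at some regular α, agent $*$ wins each of its four contests with positive probability, then $(\ell,T)$ is solvable.* ◇

Theorem 1 follows from part (i). For Theorem 2 we must also rule out every α that is not regular, and the guards are there for this purpose.

## IV. An illustrative example

Three agents already allow any prescribed number of reversals, so the monotonicity in [1, Theorem 1(ii)] stops at $M=2$.

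Fix $N\ge1$. Let $\omega=1+1/(2N)$ and $(a_1,a_2,a_3)=(2,1,2^{-\omega})$. For a small $h>0$, let the level of $X_m$ be $h^{-2}$ with probability $h^2$. Otherwise let it be $h2^{I_m}$, with $I_m$ uniform on $\{0,\dots,2N+1\}$. Multiply the level by an independent uniform variable on $[1,1+h^2]$.

Let $\alpha=1+s$, where $s>0$ is fixed and neither $s$ nor $\omega s$ is an integer, and let $h\to0$. By Lemma 1 the priority ratios stay bounded. Hence $g_m=1+O(h)$, and (1) gives $c\to(2^{-s},1,2^{\omega s})$. Therefore
$$\bar u_{2;1+s}=1+hQ(s)+O(h^2),\qquad Q(s)=E\big[2^{I_2}\mathbb 1_{\{I_1-I_2<s,\ I_2-I_3>\omega s\}}\big].$$

The step function $Q$ can jump only where $s$ or $\omega s$ is an integer. For $k=1,\dots,N$:

- it falls at $s=k/\omega\in(k-\frac12,k)$, where the outcome $(I_1,I_2,I_3)=(0,k,0)$ is lost;
- it rises at $s=k$, where the outcome $(2k+1,k+1,0)$ is gained.

Choose $2N+1$ values of $s$ that separate these jumps. For small $h$, the utility of the middle agent alternately falls and rises along them.

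## V. Comparisons and discussions

### Comparison with existing results

Tang, Wang and Low [8] showed that in networks with several links, total throughput need not decrease with α. Our systems have one resource and independent agents. Our bounds concern the number of reversals for one agent and the complexity of choosing α.

Bertsimas, Farias and Trichakis [9] bound the efficiency loss in terms of α. Kim et al. [10] construct small sets of policies that approximately optimize the welfare for all α. Theorem 3 is a bound in the same spirit for individual utilities. Theorem 2(ii) shows that, unless P = NP, no comparable efficient approximation exists for time shares under independent utilities.

Exponentially long solution paths are known for parametric flows ([5], [6]) and for the Lasso [11]. Deciding whether a parametric flow ever uses a given arc is NP-hard [6, Corollary 3]. In those problems the input directly specifies the interactions. In the scaled IID model, all agents share one density and each has a single multiplier. We know of no earlier exponential lower bound or hardness result for the dependence of a fair scheduler on α.

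### Conclusions and future directions

Every α-fair scheduler is Θ-fair for a suitable Θ [1]. Going from a target back to α is NP-hard, even when only one agent has a target. Without the restriction to α-fair schedulers, that target is attainable exactly when $\theta\le E[u_*]$. This supports the proposal of [1] to impose targets directly.

Our densities are designed for the purpose, and the reductions use numbers of polynomial bit length. Hence they give weak NP-hardness. We leave open what happens for a fixed law such as Rayleigh fading, and whether the time share gap of Theorem 2(ii) has an analogue in the scaled IID model.

## Appendix A: Proofs of the theorems

We first record how the contests determine the outcome for $*$ when $c\in\mathcal N$.

*System A.* Obtain $\hat c\in\mathcal N$ from $c^0$ by multiplying $c^0_*$ by $1+\delta^3$. At $\hat c$, agent $*$ surely wins its four contests. Let $\hat g=g_*(\hat c)$, let $\hat\tau$ be the time share of $*$ at $\hat c$, and set
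$$\theta:=a_*(\hat g-\delta^7).$$
By Lemma 3, the event that $*$ is served under $c\in\mathcal N$ is contained in the corresponding event under $\hat c$. The two events coincide if $*$ surely wins all four contests.

Suppose $*$ surely loses the contest with $v$; the case of $v'$ is the same. Consider the event that

- $*$ is at $z_*$ and $v$ is at $z_v$;
- $v'$, $+$ and the two sinks are on the floor;
- all other agents are at small levels or on the floor.

Its probability is $(1-O(\delta))/576>1/600$. The agents in the last item have weight at most $1/2$, or weight 1 and label at least 8, so $*$ beats them. On this event $*$ is served under $\hat c$ but not under $c$. Thus a surely lost probe contest implies
$$\tau_*\le\hat\tau-1/600,\qquad g_*(c)\le\hat g-\delta^6/600<\hat g-\delta^7.\tag{5}$$

*System B.* With probability $1-O(\delta)$, no agent is at an arc level or a heavy level. In that case $*$ is served exactly when it wins its four contests.

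**Proof of Theorem 1:** Take $\ell=(1,0,\dots,0)$ and $T=1$, so that $\ell\cdot\xi(k)=T$ exactly for odd $k$. Apply Lemma 4(i).

In System A, odd $k$ gives utility $a_*\hat g>\theta$ and time share $\hat\tau$, while even $k$ gives (5). By (3), only $+$ and the two sinks have smaller multipliers than $*$.

In System B, the time share is $1-O(\delta)$ for odd $k$ and $O(\delta)$ for even $k$. ◇

**Proof of Theorem 2:** If $(\ell,T)$ is solvable, Lemma 4(i) gives an $\alpha_k$ with $\bar u_{*;\alpha_k}>\theta$ in System A and $\tau_{*;\alpha_k}>0.99$ in System B. It remains to prove the converses.

Fix any $\alpha\ge0$, and write $c=c(\alpha)$, $g_m=g_m(c)$ and $\rho_j=c_j/c_*$. We use two consequences of (1) and (3).

**(a)** *If $g_*\ge1-O(\delta)$ and $\alpha\ge3$, then $\rho_j\ge\pi_j^2(1-O(\delta))$ whenever $\pi_j\ge2$.*

Indeed $g_j\le E[X_j]$, so $\bar u_*/\bar u_j\ge\pi_j(1-O(\delta))>1$. Now use $\rho_j=(a_j/a_*)(\bar u_*/\bar u_j)^\alpha$.

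**(b)** *Suppose $\alpha\le3$ and all $g_m=1+O(\delta^3)$. Then*
$$\rho_j=(a_*/a_j)^{\alpha-1}(1+O(\delta^3)).\tag{6}$$
*If also $\rho_+\le(1+\eta)R$ and $\rho_-\le(1+\eta)/R$, then $c\in\mathcal N$.*

Equation (6) is immediate from (1). It gives $\rho_\pm=R^{\pm(\alpha-1)}(1+O(\delta^3))$, so the two inequalities force $\alpha=2+O(\delta^3)$. Then $c_m=c^0_m(1+O(\delta^3))$ for all $m$.

*Part (i).* In System A, suppose that $g_*\ge\hat g-\delta^7$.

Let $G(\rho)=P(\rho V_1>V_2)$. This function is nondecreasing, with $G(1)=1/2$. It is 0 for $\rho\le1/(1+\eta)$ and 1 for $\rho\ge1+\eta$. Put $\lambda=H\delta^6=\delta^3/(1+R)$ and
$$K(\rho)=G(R\rho)+(1+R)G(\rho)+R\,G(\rho/R),\qquad N_m=\sum_{j\ne m}K(c_j/c_m).$$
The expected loss of $m$ from being beaten by $j$ while both are at heavy levels is $\lambda K(c_j/c_m)$, up to a factor $1+O(\eta)$. By inclusion–exclusion,
$$g_m\le1-\lambda N_m+O(\delta^4).\tag{7}$$
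Equality holds in (7) if all priority ratios are $O(1)$, since then heavy levels beat all other levels.

We evaluate $N_*$ at $\hat c$. The agent $+$ and the two sinks contribute $R+2$ each. The guard $-$ contributes 0, and the other $M-5$ agents contribute 1 each. The total is
$$\hat N=M+3R+1\le4R+1.$$
Hence $g_*\ge1-O(\delta^3)$, and (7) gives
$$N_*\le\hat N+O(\delta).\tag{8}$$

*Step 1: $\alpha<3$.* Otherwise, by (a), the guard $+$ contributes $2R+2$ to $N_*$ and each sink contributes at least $R+2$. Then $N_*\ge4R+6$, contradicting (8).

By Lemma 1, all priority ratios are now $O(1)$. So (7) is an equality, all $g_m=1+O(\delta^3)$, and (6) holds.

*Step 2: α is bounded away from 1.* There are $8n+7\ge15$ agents of weight 1. Let $j$ have the smallest $c_j$ among them. Each of the others contributes at least $(1+R)/2$ to $N_j$, so
$$N_j\ge7(1+R)\ge N_*+2.$$
Thus $j\ne*$ and $g_*-g_j\ge\lambda$. Since $c_j\le c_*$, equation (1) gives
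$$(\alpha-1)\ln(a_j/a_*)\ge\alpha\ln(g_*/g_j)\ge\alpha\lambda/2.$$
By (3), $0<\ln(a_j/a_*)=O(\delta)$. Hence $\alpha>1$, and $\alpha-1\ge\delta^2/C$ for some $C=O(1)$.

*Step 3: $c\in\mathcal N$.* By (6) and Step 2, the guard $+$ and both sinks have $\rho_j\ge1+\eta$. By (6) and $\alpha<3$, the $M-5$ agents counted above have $\rho_j\ge1/5>2/R$. Therefore
$$N_*\ge\hat N+G(R\rho_-)+R\,G(\rho_+/R).$$
By (8), both values of $G$ are below $1/2$. So $\rho_-<1/R$ and $\rho_+<R$, and (b) gives $c\in\mathcal N$.

*Step 4: conclusion.* If $*$ loses a guard contest with probability ψ, then $\hat g-g_*\ge\lambda\psi/2$. Hence $\psi=O(\delta^4)$ for both guards. By Lemma 3, it follows that $g_\pm-g^0_\pm=O(\delta^7)$. Both $g_*$ and $g^0_*$ lie in $[\hat g-2R\delta^6,\hat g]$. So α is regular.

By (5), neither probe contest is surely lost. Lemma 4(ii) now shows that $(\ell,T)$ is solvable.

*Part (ii).* In System B, suppose that $\tau_{*;\alpha}>0.01$. Then $*$ is served with positive probability when no agent is at an arc level or a heavy level. So it wins each of its four contests with positive probability, and
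$$\rho_+\le(1+\eta)R,\qquad\rho_-\le(1+\eta)/R,\qquad\rho_j=O(1/\delta)\ \text{ for all }j.$$

Non-heavy levels are $O(\delta^3)$. Hence $*$ at its heavy level can be beaten only by another agent at the heavy level, and $g_*\ge1-O(\delta^3)$. By (a), $\alpha<3$.

Now (1) gives $c_*=O(1)$, and $1/c_m=O(1)$ for every $m$. All priority ratios are therefore $O(1/\delta)$, and the same reasoning gives $g_m=1+O(\delta^3)$ for all $m$. By (b), $c\in\mathcal N$, so α is regular. Lemma 4(ii) applies. ◇

**Proof of Theorem 3:** Put $Z_m=\ln\bar u_{m;\alpha}$ and $Z'_m=\ln\bar u_{m;\alpha'}$. The α-fair scheduler serves the agent with the largest $u_me^{-\alpha Z_m}$. Every agent is served with positive probability, so $\alpha(\max Z-\min Z)\le\Delta$.

Let $D_m=\alpha'Z'_m-\alpha Z_m$. An agent $m$ that maximizes $D$ has not gained priority relative to any other agent, so $Z'_m\le Z_m$. Hence $\max D\le(\alpha'-\alpha)\max Z$. Symmetrically, $\min D\ge(\alpha'-\alpha)\min Z$. For every $m$, then,
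$$\alpha'|Z'_m-Z_m|=|D_m-(\alpha'-\alpha)Z_m|\le(\alpha'-\alpha)\Delta/\alpha.\qquad◇$$

## Appendix B: Proofs of the lemmas

**Proof of Lemma 1:** The first claim follows by exchanging $X_i$ and $X_j$. If $c_i\ge c_j$, it gives
$$c_i/c_j=(a_i/a_j)^{1-\alpha}(g_j/g_i)^\alpha\le(a_i/a_j)^{1-\alpha}.\qquad◇$$

**Lemma 5.** *Every network has an equilibrium for every supply. Let $y$ and $y'$ be equilibria for data $(\sigma,\gamma)$ and $(\sigma',\gamma')$, with the same weights and capacities. Then:*

*i) $\sum_m\pi_m(y_m-y'_m)^2\le\langle y-y',\sigma-\sigma'\rangle+\sum_e\kappa_e|\gamma_e-\gamma'_e|$. In particular, the equilibrium is unique.*

*ii) If $\gamma'=\gamma$, and $\sigma'-\sigma$ sums to zero and is nonnegative outside a node $v$, then $y'_v\le y_v$.*

**Proof:** Equation (2) with compatibility is the optimality condition of the strongly convex function
$$\sum_m\big(\tfrac12\pi_my_m^2-\sigma_my_m\big)+\sum_{e=(i,j)}\kappa_e(y_i-y_j-\gamma_e)^+.$$
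This gives existence.

For (i), compatibility gives $\big((y_i-y_j-\gamma_e)-(y'_i-y'_j-\gamma'_e)\big)(f_e-f'_e)\ge0$ on each arc. Subtract the two copies of (2) and take the inner product with $y-y'$.

For (ii), suppose that $S=\{m:y'_m>y_m\}$ contains $v$. Then $f'\ge f$ on arcs leaving $S$, and $f'\le f$ on arcs entering $S$. Summing (2) over $S$ gives $\sum_S(\sigma'-\sigma)>0$, a contradiction. ◇

**Proof of Lemma 2:** *The counter.* Let $W(k)=w\cdot\xi(k)$ and $0\le k<2^n$. We claim that $C(w)$ has a potential φ and a spanning tree of tight arcs such that:

- $\varphi(q_i)=-\varphi(p_i)$ for all $i$, $|\varphi|\le B_n$, and $\varphi(p_n)=W(k)$;
- for every $F\in[(k+\frac14)U,(k+\frac34)U]$, there is a compatible flow of value $F$ from $p_n$ to $q_n$, whose value on each tree arc is at least $U/4$ away from both 0 and the capacity.

We use induction on $n$. For $n=0$, take $\varphi=0$. For the induction step, note that $B_n\ge2B_{n-1}$.

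If $k<2^{n-1}$, use the inner solution for $(k,F)$. The two new straight arcs are tight and carry $F$. The new cross arcs have potential drop $2W(k)\le B_n$ and carry nothing.

If $k\ge2^{n-1}$, use the inner solution for $k'=2^n-1-k$ and the value $2^nU-F$. Since $W(k)+W(k')=B_n$, the new cross arcs are tight. Let each carry $F-2^{n-1}U$. The new straight arcs have drop $B_n-2W(k')\ge0$, and we saturate them. Flow is conserved at $p_{n-1}$ and $q_{n-1}$.

In both cases, add the two new tight arcs to the tree. This proves the claim.

*The chain.* Fix $k$. Let $\varphi,W$ and $\varphi',W'$ belong to the two counters. Define a potential equal to $2W$ on the sources, $\varphi+W$ on the first counter, $\varphi'-W'$ on the second counter, and $-2W'$ on the sink. It vanishes at the probe. Its weighted sum is
$$(2n+6)(W-W')=-(4n+7)\,\ell\cdot\xi(k).$$
The total weight is $4n+7$. Adding the constant $\ell\cdot\xi(k)$ therefore gives a potential $y^k$ with $\sum_m\pi_my^k_m=0$. Also $|y^k_m|\le2^{n+2}L$, so $\sum_m\pi_m|y^k_m|\le U/16$.

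Let $\sigma(F,F')$ be the supply with $F/4$ at each source, $F'-F$ at the probe and $-F'$ at the sink. We show that $y^k$ is its equilibrium whenever
$$(k+\tfrac14)U\le F\le t_k\le F'\le(k+\tfrac54)U.$$
Send $F$ from the sources through the first counter. Send $U/2$ through the bypass, $F'-U/2$ through the second counter, and $F'$ to the sink. This flow is compatible with $y^k$ and has divergence $\sigma(F,F')$.

The two trees and the five terminal arcs form a spanning tree of tight arcs, each with slack at least $U/16$ in both directions. On this tree we can add a signed flow with divergence $-\pi_my^k_m$, which gives (2).

Taking $F=F'=t_k$ proves $Y_\ell(t_k)=\ell\cdot\xi(k)$. For $t\in[(k+\frac14)U,(k+\frac54)U]$, take $F=\min(t,t_k)$ and $F'=\max(t,t_k)$. Then $\sigma(t,t)-\sigma(F,F')$ sums to zero and is nonnegative outside the probe. Lemma 5(ii) gives $Y_\ell(t)\le\ell\cdot\xi(k)$.

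For $0\le t\le U/4$, the equilibrium is $y=0$, with the flow on arcs of cost zero. For $t<0$, it is $y_m=\sigma_m/\pi_m$, with zero flow. In both cases $Y_\ell(t)=0=\ell\cdot\xi(0)$. ◇

**Proof of Lemma 3:** Group the levels into the floor, the small levels, one pair for each arc, and the heavy levels. Levels in different groups differ by a factor of at least $R^3/5$. Priorities in $\mathcal N$ differ by a factor of at most $2R^2$. So comparisons between groups have fixed outcomes.

Within a group, each level equals a common constant times $(1+O(\varepsilon))/c^0_i$, for an *owner* $i$. The owners of $x_e$, $x'_e$ and $z_m$ are the tail of $e$, the head of $e$, and $m$. For $RH$ and $H$ we take $*$ and $+$. A group with a single level has an arbitrary owner.

Let agents $m\ne m'$ be at levels of one group, owned by $i$ and $j$. For $c\in\mathcal N$, the logarithm of their score ratio is
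$$\ln\frac{\pi_m\pi_j}{\pi_{m'}\pi_i}-\delta\big[(\nu_m-\nu_{m'})-(\nu_i-\nu_j)\big]+O(\delta^2).$$
The first term is an integer multiple of $\ln2$, and the bracket is an integer. The sign is therefore fixed unless both vanish. Suppose they do.

If $\nu_i\ne\nu_j$, then $\nu_m=\nu_i$ and $\nu_{m'}=\nu_j$, because a nonzero difference of two powers of two determines them. At least one of these labels belongs to a single agent, and the weight ratio then identifies the other agent. So $(m,m')=(i,j)$. This is an arc contest or a comparison of two agents at their own small levels.

If $\nu_i=\nu_j$, then $m,m'\in\{*,+,-\}$. Their weights differ, so their levels differ. In System A, the weight ratio leaves only the two guard contests. In System B, both agents are at their own small levels. ◇

**Proof of Lemma 4:** Write $\alpha=2+\varepsilon t/\ln4$, and let $y$ correspond to $c(\alpha)$. By (1) and (3),
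$$\varepsilon y_m=(\alpha-2)\ln\bar u_{m;2}+\alpha\ln(g_m/g^0_m),\qquad\bar u_{m;2}=(1+O(\delta))/\pi_m.\tag{9}$$
For regular α, this gives
$$y_*=O(\delta(1+|t|)),\qquad y_*-y_\pm=\pm rt+O(\delta(1+|t|)).\tag{10}$$

Suppose in addition that $|t|\le\bar t+1$. For an arc $e$, let $\phi_e$ be the probability that its holder loses, and put $f_e=\kappa_e\phi_e$. Given the two levels of that contest, the probability that all other agents are below both contestants is $1-O(\delta)$. By Lemma 3, this probability is the same for all $c\in\mathcal N$.

The two levels occur together with probability $\delta^2\kappa_e/(2R^{3e})$. Both scores equal $\Lambda_e(1+O(\varepsilon))$ at $c^0$, where $\phi_e=0$. Hence, for every agent $m$ in a chain,
$$c^0_m(g_m-g^0_m)=-\tfrac{\varepsilon}{2}(\operatorname{div}f)_m+O(\delta^6).$$
The error term includes all effects of small levels. Substituting in (9) gives $y_m=O(1)$ and
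$$\pi_my_m+(\operatorname{div}f)_m=-t\pi_m\log_4\pi_m+O(\delta).$$

By (4), $f$ is compatible with $y$ after each cost is changed by $O(\delta)$. Thus $y$ is the equilibrium of the chains with supplies and costs perturbed by $O(\delta)$. Lemma 5(i) and (10) yield
$$y_v-y_*=Y_\ell(t)+O(\sqrt\delta),\qquad y_{v'}-y_*=Y_{-\ell}(t)+O(\sqrt\delta).\tag{11}$$

*Part (i).* Let $S$ be the set of $t\in[0,\bar t-1]$ for which $c(\alpha)\in\mathcal N$ and $y_*-y_\pm\le\Gamma-1$. By Theorem 3, $c(\alpha)$ is continuous, so $S$ is closed. It contains 0.

For $t\in S$, agent $*$ surely wins both guard contests, so α is regular by Lemma 3. The estimates above give $y=O(1)$, so $c(\alpha)$ is interior to $\mathcal N$. They also give
$$y_*-y_\pm\le\Gamma-r+O(\delta)<\Gamma-1.$$
Thus $S$ is also open in $[0,\bar t-1]$, and it is the whole interval. In particular it contains every $t_k$.

By (11) and Lemma 2, at $t_k$ the differences $y_v-y_*$ and $y_{v'}-y_*$ are within $O(\sqrt\delta)$ of $\ell\cdot\xi(k)$ and $-\ell\cdot\xi(k)$. By (4), agent $*$ surely beats $v$ if $\ell\cdot\xi(k)\ge T$, and surely loses to it otherwise. It surely beats $v'$ if $\ell\cdot\xi(k)\le T$, and surely loses to it otherwise.

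*Part (ii).* Both guard contests are won with positive probability. So (4) and (10) give $r|t|\le\Gamma+O(\delta(1+|t|))$, and hence $|t|\le\bar t+1<(2^n+\frac14)U$. Therefore (11) and Lemma 2 apply.

Both probe contests are won with positive probability. With $k=k(t)$, this gives
$$\ell\cdot\xi(k)\ge T-\tfrac12-O(\sqrt\delta),\qquad-\ell\cdot\xi(k)\ge-T-\tfrac12-O(\sqrt\delta).$$
Since $\ell\cdot\xi(k)$ is an integer, it equals $T$. ◇
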